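# A Finite-Sample Wilks Theorem for the Sen and Sen–Shorrocks–Thon Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for the Sen and Sen–Shorrocks–Thon (SST) poverty indices are usually justified by limit theorems. Sreelakshmi, Suresh and Kattumannil (2026) obtained a chi-square limit for the jackknife empirical likelihood (JEL) ratio of both indices.

We prove that the chi-square calibration of empirical likelihood (EL) is valid at every sample size, for every income distribution and every poverty line, once a fixed number of observations is moved. The lower confidence limit is computed after making the poorest person non-poor. The upper limit is computed after setting the largest few incomes to zero.

For the SST index three incomes suffice, and the resulting statistic is stochastically smaller than a chi-square variable with one degree of freedom. For the Sen index five incomes suffice at all confidence levels of 95% or more. The chi-square limit is retained, and the endpoints are within $O_p(1/n)$ of those of the normal approximation interval.

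**Keywords:** Empirical likelihood; finite-sample inference; matching polynomial; Sen index; Sen–Shorrocks–Thon index.

## 1 Introduction

A poverty measure should reflect how many people are poor, how poor they are, and how unequally their shortfalls are shared. Sen (1976) achieved this by weighting each shortfall by its rank among the poor. Thon (1979) and Shorrocks (1995) used ranks in the whole population, which leads to the SST index. The rank weights make both indices nonlinear in the income distribution.

Inference for these indices has relied on large samples. Bishop et al. (1997), Xu (1998) and Davidson (2009) developed normal approximations. Sreelakshmi et al. (2026) expressed the indices through U-statistics and used the JEL of Jing et al. (2009) to obtain Wilks theorems (their Theorems 5 and 8). They also state such theorems for a plug-in EL. That argument treats the distribution function in the estimating equation as known, and we do not use it. All these results concern a fixed distribution as $n\to\infty$. At any given $n$, the worst-case coverage of the JEL intervals is zero (Section 4).

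Much more is known for a mean. Romano and Wolf (2000) constructed intervals for a bounded mean that are valid for every $n$ and asymptotically efficient. Vlassis and Thomas (2026) proved the validity of the test of Gaffke (2005), and Ming et al. (2026b) established the efficiency of the associated interval. Ming et al. (2026a) and Zhu and Duchi (2026) proved the conjecture of Wang and Zhao (2003) that the one-sided nonparametric likelihood ratio for a nonnegative mean is a p-value. Zhu and Duchi also gave an efficient exact test, using multipliers that leave out one observation. Gaussian tail bounds in terms of a likelihood ratio with shifted data were proved for the binomial law by Zubkov and Serov (2013), and in approximate form for Dirichlet means by Belomestny et al. (2023).

We obtain exact chi-square tail bounds for the EL ratio of the Sen and SST indices. Both indices are concave, so the lower confidence limit reduces to a problem about one mean. That half follows the argument of Zhu and Duchi. The main contribution is the upper limit. There the hypothesis is a curved, infinite-dimensional convex set, and the likelihood ratio chooses among its supporting hyperplanes after seeing the data. We show that moving three or five observations pays for this choice, however large the sample or the support. The proof extends the multiplier method to pairs of observations and compares the EL ratio with a matching polynomial. We know of no earlier finite-sample Wilks inequality for these indices.

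Sections 2 and 3 treat the Sen and SST indices. Section 4 illustrates why the modification is needed and what it costs, and Section 5 concludes. The proofs are in the Appendix.

## 2 Inference for the Sen index

### 2.1 The Sen index as a concave functional

Let $X_1,\dots,X_n$ be independent incomes with an arbitrary distribution $F$ on $[0,\infty)$, and let $z>0$ be the poverty line. Put $W_i=X_i/z$ if $X_i\le z$, and $W_i=\infty$ otherwise. We call values in $[0,1]$ poor.

For a law $P$ on $[0,1]\cup\{\infty\}$, write $H=P[0,1]$ and $F_P(s)=P[0,s]$. The Sen index is
$$S(P)=\int_0^1\{2F_P(s)-F_P(s)^2/H\}\,ds, \tag{1}$$
with $S(P)=0$ if $H=0$. For continuous $F$, integration by parts gives the usual form $\frac{2}{zF(z)}\int_0^z(z-x)\{F(z)-F(x)\}\,dF(x)$. At the empirical law, (1) is the estimator of Davidson (2009).

Put $T=1-S$ and $a_P=1-F_P/H$, with $a_P=0$ if $H=0$. For a measurable $a:[0,1]\to[0,1]$, define
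$$\psi_a(w)=\int_0^1\{2a(s)\mathbf 1(w>s)-a(s)^2\}\,ds\quad(w\le1),\qquad \psi_a(\infty)=1 .$$
This function is nondecreasing and takes values in $[-1,1]$. With $\|\cdot\|$ the norm of $L^2[0,1]$, expanding the square gives
$$T(P)=\int\psi_a\,dP+H\|a_P-a\|^2 . \tag{2}$$
Thus $T(P)=\max_a\int\psi_a\,dP$. In particular, $T$ is convex and increases with incomes.

### 2.2 Empirical likelihood based confidence interval for the Sen index

For a sample $C=(w_1,\dots,w_n)$ and a probability vector $p$, let
$$P_{p,C}=\sum_i p_i\delta_{w_i},\qquad \ell(p)=-2\sum_i\log(np_i).$$
We write $P_C$ when $p$ is uniform.

Let $A=(W_1,\dots,W_n)$. Form $A^{(c)}$ by replacing the $c$ largest entries of $A$ by $0$ (all entries if $n\le c$). Form $A^{\uparrow}$ by replacing the smallest entry by $\infty$. Define
$$J^+(s)=\inf\{\ell(p):S(P_{p,A^{(c)}})\ge s\},\qquad J^-(s)=\inf\{\ell(p):S(P_{p,A^\uparrow})\le s\},$$
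and $J=\max(J^+,J^-)$. These are the one-sided EL ratio statistics of Owen (1988), computed from the modified samples. The set $\{s:J(s)\le t^2\}$ is the interval $[S_L,S_U]$, where
$$S_L=\min_{\ell(p)\le t^2}S(P_{p,A^\uparrow}),\qquad S_U=\max_{\ell(p)\le t^2}S(P_{p,A^{(c)}}).$$

From now on $P$ is the law of $W_1$ and $S=S(P)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

**Theorem 1.** *Let $t>0$, and let $c\ge\max\{5,\ 19/6+7/t^2\}$ be an integer. For every $n$, $F$ and $z$,*
$$\Pr\{J^+(S)>t^2\}\le\bar\Phi(t),\qquad \Pr\{J^-(S)>t^2\}\le\bar\Phi(t).$$
*Consequently $\Pr\{J(S)>t^2\}\le\Pr(\chi_1^2>t^2)$.*

Taking for $t^2$ the $1-\alpha$ quantile of $\chi^2_1$ gives coverage at least $1-\alpha$, with at most $\alpha/2$ in each tail. One may use $c=5$ whenever $\alpha\le0.05$, and $c=6$ whenever $\alpha\le0.10$. No continuity or nondegeneracy is assumed, and the sample may contain no poor person.

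### 2.3 Length and large sample properties

For a sample $C$, let $\hat S_C=S(P_C)$. Let $\hat\sigma_C^2$ be the variance of $\psi_a$ under $P_C$, with $a=a_{P_C}$. Let $\sigma^2=\operatorname{Var}\psi_{a_P}(W_1)$.

**Theorem 2.** *For every sample $C$ of size $n$ and every $p$ with $\ell(p)\le t^2$,*
$$|S(P_{p,C})-\hat S_C|\le t\hat\sigma_C/\sqrt n+3t^2/n. \tag{3}$$
*If $\sigma>0$, and $c$ and $t>0$ are fixed, then*
$$S_L=\hat S_A-t\hat\sigma_A/\sqrt n+O_p(1/n),\qquad S_U=\hat S_A+t\hat\sigma_A/\sqrt n+O_p(1/n),$$
*and $J(S)$ converges in distribution to $\chi_1^2$.*

So the bounds of Theorem 1 are attained in the limit, and finite-sample validity costs nothing at first order. Computing $S_U$ is a concave maximization. Either endpoint may also be replaced by the explicit bound from (3) without losing validity.

## 3 Inference for the SST index

For continuous $F$, the SST index is $S_h=2\int_0^z(1-x/z)\{1-F(x)\}\,dF(x)$. This is the functional (1) applied to the law of
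$$W_i=\min(X_i/z,1),$$
for which $H=1$. We take this as the definition for general $F$.

Define $J_h^+$, $J_h^-$ and $J_h$ as in Section 2.2 from these $W_i$. The only change is that $A^\uparrow$ now replaces the smallest entry by $1$. Theorem 2 and its proof apply unchanged. The simpler form of the index allows a stronger finite-sample result.

**Theorem 3.** *Let $c\ge3$. For every $n$, $F$ and $z$, and every $t\ge0$,*
$$\Pr\{J_h^+(S_h)>t^2\}\le\bar\Phi(t),\qquad \Pr\{J_h^-(S_h)>t^2\}\le\bar\Phi(t).$$
*In particular, $J_h(S_h)$ is stochastically smaller than $\chi^2_1$.*

## 4 Illustration

Some modification of the data or of the statistic is necessary. Let income be uniform on $[0,z/2]$ with probability $\varepsilon$, and uniform on $[z(1-\varepsilon^2),z]$ otherwise. The two indices then coincide and are at least $\varepsilon/2$.

With probability $(1-\varepsilon)^n$, every relative shortfall in the sample is at most $\varepsilon^2$. Every jackknife pseudo-value of the index is then at most $n\varepsilon^2$. For $\varepsilon<1/(2n)$, both the JEL interval and the unmodified EL interval lie below the true value. Letting $\varepsilon\to0$ shows that their worst-case coverage is zero for each $n$.

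The cost of the modification is small. By (2), changing one observation changes the estimate by at most $2/n$. Consider $n=2374$, the size of the 2017 US sample in Sreelakshmi et al. (2026). The estimate underlying the upper limit moves by at most $0.0043$ for the Sen index and $0.0026$ for the SST index. The estimate underlying the lower limit moves by at most $0.0009$. The JEL intervals reported there have lengths $0.028$ and $0.039$. These figures are bounds only, since we have not reanalysed the data.

## 5 Conclusion

Moving a fixed number of observations turns the Wilks approximation for the Sen and SST indices into an inequality that holds for all sample sizes and distributions. The constants three and five need not be optimal, and we do not know whether one would suffice. For the Sen index, our proof needs more observations to be moved at low confidence levels. The results assume independent, identically distributed incomes and a fixed poverty line.

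## 6 Appendix

Write $\theta=T(P)$ and $y_a=\psi_a-\theta$. Samples of equal size are compared through their order statistics. Integrals in $s$ are over $[0,1]$.

We use two classical inequalities. Nondecreasing functions of independent variables are nonnegatively correlated (Harris, 1960). A covariance is at most a quarter of the product of the two ranges (Grüss's inequality).

### Preliminary lemmas

**Lemma 1.** *Let $y_1,\dots,y_n$ have sum $\Delta>0$ and minimum $-b<0$. On $\Lambda=(-1/\max y_i,\,1/b)$ put*
$$\Pi(\lambda)=\prod_i(1+\lambda y_i),\qquad \Pi^\circ(\lambda)=\frac{\Pi(\lambda)}{1-\lambda b},\qquad r=(2\max_\Lambda\log\Pi)^{1/2}.$$

*(a) If the range of the $y_i$ is at most $L$, and $V=\sum(y_i-\bar y)^2$, then $r^2\ge\Delta^2/(V+2L\Delta/3)$.*

*(b) We have*
$$\int_0^{1/b}\Pi^\circ\ge\frac{r\Phi(r)}{\Delta\varphi(r)},\qquad \int_{-1/\max y_i}^0\Pi^\circ\le\frac{r\bar\Phi(r)}{\Delta\varphi(r)}.$$

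By Lagrange duality, $r^2=\min\{\ell(p):\sum p_iy_i\le0\}$ (Owen, 1988). We call $r$ the root of the $y_i$.

*Proof.* The function $\{y-\log(1+y)\}/y^2$ decreases on $(-1,\infty)$. Hence, for $\kappa>0$, $v\ge-\kappa$ and $0\le\nu<1$,
$$\log(1+\nu v/\kappa)\ge\nu v/\kappa+(v/\kappa)^2\{\nu+\log(1-\nu)\}. \tag{4}$$
For $\nu<0$ the reverse inequality holds wherever the left side is defined.

For $\xi>-1$, the maximum of $\nu\xi+\nu+\log(1-\nu)$ is $g(\xi)=\xi-\log(1+\xi)$, attained at a $\nu$ with the sign of $\xi$. Also $2g(\xi)\ge\xi^2/(1+2\xi/3)$ for $\xi\ge0$, and $2g(\xi)\le\xi^2/(1+\xi)$ for $\xi\le0$.

(a) Note that $\bar y<L$. For $0\le\mu<1/L$, take $\lambda=\mu/(1-\mu\bar y)$. Then
$$\log\Pi(\lambda)=-n\log(1-\mu\bar y)+\sum_i\log\{1+\mu(y_i-\bar y)\}.$$
The first term is at least $\mu\Delta$. Applying (4) with $\kappa=L$ and maximizing over $\mu$ gives $r^2\ge2VL^{-2}g(L\Delta/V)$, which proves (a).

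(b) Let $\hat\lambda$ maximize $\Pi$, and set
$$u(\lambda)=\operatorname{sgn}(\lambda-\hat\lambda)\,[2\log\{\Pi(\hat\lambda)/\Pi(\lambda)\}]^{1/2}.$$
This is a smooth bijection from $\Lambda$ to $\mathbb R$ with $u'>0$. It satisfies $u(0)=-r$, $u'(0)=\Delta/r$ and $\Pi=\varphi(u)/\varphi(r)$.

Fix $\lambda\neq\hat\lambda$. Put $\kappa=b/(1-\lambda b)$, $v_i=y_i/(1+\lambda y_i)\ge-\kappa$, $s_1=\sum v_i$ and $s_2=\sum v_i^2$. Then
$$u^2=2\max_\mu\sum_i\log(1+\mu v_i),\qquad uu'=-s_1,\qquad u'^2+uu''=s_2.$$
It follows that $u''/u'=(s_1^2/u^2-s_2)/s_1$.

If $s_1>0$, (4) gives $s_1^2/u^2\le s_2+\kappa s_1$. If $s_1<0$, the reverse of (4) gives $s_1^2/u^2\ge s_2+\kappa s_1$, which is trivial when its right side is not positive. In both cases $u''/u'\le\kappa$.

Thus $1/\{(1-\lambda b)u'(\lambda)\}$ is nondecreasing, and it equals $r/\Delta$ at $\lambda=0$. Changing variables from $\lambda$ to $u$ proves (b). ∎

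Let a sample $B$ have poor entries $w_1\ge\dots\ge w_k$. For each set of $l$ disjoint pairs of poor entries, form the product of the $l$ pairwise minima. Let $\mu_l(B)$ be the sum of these products and $m_l(B)$ their average. Then
$$m_l=\mu_l\,2^l\,l!\,(k-2l)!/k!\qquad(2l\le k).$$
Both equal $1$ for $l=0$, and we set both to $0$ for $2l>k$.

**Lemma 2.** *Let $\beta(w)=\int_0^w\beta'(s)\,ds$, with $\beta'$ bounded and nonnegative. For $\tau>0$,*
$$\sum_l\mu_l(B)\tau^l\ge\exp\{-\|\beta'\|^2/(2\tau)\}\prod_{i=2}^k\{1+\beta(w_i)\}.$$

*Proof.* We may assume $k\ge1$ and $w_1>0$. Define
$$f_s(x)=\sum_{\mathcal M}x^{K(\mathcal M)}\prod_{\{i,j\}\in\mathcal M}\tau(w_i\wedge w_j-s).$$
The sum is over all matchings $\mathcal M$ of $\{i:w_i>s\}$, and $K$ counts the unmatched points. The left side of the lemma is $f_0(1)$.

Between data values, $\partial_sf_s=-\frac\tau2f_s''$. When $s$ decreases through $w_i$, the polynomial is multiplied by $x$.

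Its coefficients are nonnegative. Hence $xf_s'/f_s$ and $x^2f_s''/f_s$ are the means of $K$ and $K(K-1)$ under a probability distribution. Since $K(K-1)\ge(K-1)_+^2$, Jensen's inequality gives $f_s''/f_s\ge v_+^2$, where $v=f_s'/f_s-1/x$.

Now take $x=1+\beta(s)$ and $\phi(s)=\log\{f_s(x)/x\}$ for $s<w_1$. Between data values, almost everywhere,
$$\phi'\le-\tau v_+^2/2+\beta'v\le\beta'^2/(2\tau).$$
As $s$ decreases from $w_1$ to $0$, $\phi$ starts from $0$ and gains $\log\{1+\beta(w_i)\}$ at each positive $w_i$ with $i\ge2$. Integrating proves the lemma. ∎

### The lower limit in Theorems 1 and 3

Let $Y_i=-y_{a_P}(W_i)$. These variables are independent with mean zero. They satisfy $Y_i\ge-b$, where $b=y_{a_P}(\infty)$ for the Sen index and $b=y_{a_P}(1)$ for the SST index. If $b=0$, then (2) gives $J^-(S)=0$ almost surely, so assume $b>0$.

Let $Y^\flat$ be the sample with the largest $Y_i$ replaced by $-b$. By (2), the event $\{J^-(S)>t^2\}$ is contained in
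$$R=\Big\{\sum_i p_iY_i^\flat>0\text{ whenever }\ell(p)\le t^2\Big\}.$$
This event is increasing in each $Y_i$.

We use the multipliers of Zhu and Duchi (2026). Put $\Pi_i(\lambda)=\prod_{j\ne i}(1+\lambda Y_j)$ and, on $R$,
$$g_i^+=\int_0^{1/b}\Pi_i,\qquad g_i^-=\int_{-1/\max Y_j}^0\Pi_i .$$
On $R$, Lemma 1 applies to $Y^\flat$ with root $r>t$. We have $\Pi_i\ge\Pi^\circ$ on the first range of integration, and $0\le\Pi_i\le\Pi^\circ$ on the second. Hence $\bar\Phi(t)g_i^+-\Phi(t)g_i^-\ge0$ on $R$.

This difference, multiplied by $\mathbf 1_R$, is nondecreasing in $Y_i$. Its product with $Y_i$ therefore has nonnegative mean. By the product rule,
$$\sum_i Y_ig_i^-=1,\qquad \sum_i Y_ig_i^+=Z-1,$$
where $Z=\prod(1+Y_i/b)$ is nonnegative with mean one. Summing over $i$ gives
$$0\le E[\mathbf 1_R\{\bar\Phi(t)(Z-1)-\Phi(t)\}]\le\bar\Phi(t)-\Pr(R). \tag{5}$$
This proves both lower-limit bounds. ∎

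### Reduction for the upper limit

If $n\le c$ or $\theta\in\{0,1\}$, then $J^+(S)=0$ almost surely. Assume therefore that $n>c$ and $0<\theta<1$. Put
$$r^2=J^+(S)=\min\{\ell(p):T(P_{p,A^{(c)}})\le\theta\}.$$
This is finite, because $A^{(c)}$ contains a zero, and it is nondecreasing in each $W_i$.

Let $r_a$ be the root of the values of $y_a$ on $A^{(c)}$, whenever their sum is positive. Their minimum is $-b$, where $b=\theta+\|a\|^2$. By (2), $r_a\le r$.

**If $r>0$, then $r_a=r$ for some $a$.** To see this, let $p^*$ attain the minimum and take $a=a_{P^*}$, where $P^*=P_{p^*,A^{(c)}}$. Then $T(P^*)=\theta$. By (2), $T(P_{p,A^{(c)}})$ differs from $\int\psi_a\,dP_{p,A^{(c)}}$ by $O(|p-p^*|^2)$.

Suppose some $p$ with $\ell(p)<r^2$ gave $y_a$ a nonpositive mean. Shifting a little weight to a zero entry would make that mean negative. A short step from $p^*$ towards this $p$ would then reduce both $T$ and $\ell$, a contradiction. So the sum of the $y_a$ is positive and $r_a=r$.

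We call this $a$ *optimal*, and use the notation $\Pi,\Pi^\circ$ of Lemma 1 for it. For $0<\lambda<1/b$, put $e=1-\lambda b$ and $\beta'=2\lambda a/e$. Then
$$1+\lambda y_a(w)=e\{1+\beta(w)\}\qquad(w\le1). \tag{6}$$

Let $A_{ij}$ be $A$ without entries $i$ and $j$. Let $B'$ be $B=A_{ij}$ without its largest entry. Since $c\ge3$, the sample $B'$ with three zeros added dominates $A^{(c)}$. Therefore
$$e^2\prod_{w\in B'}\{1+\lambda y_a(w)\}\ge\Pi^\circ(\lambda). \tag{7}$$

### Proof of Theorem 1 (upper limit)

Let $A$ have $q$ poor and $N=n-q$ non-poor entries. Put $M=E(W_1\wedge W_2\mid W_1,W_2\le1)$, so that $\theta=1-H+HM$. We may assume that $r>0$ for some sample. By monotonicity, $n-c-n\theta>0$.

**Step 1. A correlation inequality.** For a function $G$ of samples of size $n-2$, write $G_{ij}=G(A_{ij})$.

When $q\ge2$, draw $I$ uniformly from all indices, and then draw $I'$ uniformly from the poor indices other than $I$. Let $h=W_I\wedge W_{I'}$ if $I$ is poor, and $h=1$ otherwise. With $E^*$ denoting expectation over this draw, define
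$$\mathcal AG=nE^*\{(h-\theta)G_{II'}\}.$$
When $q\le1$, define $\mathcal AG=(N+qM-n\theta)\,G(\infty,\dots,\infty)$.

In both cases
$$\mathcal AG=\sum_{i\ne j\text{ poor}}(W_i\wedge W_j-M)\frac{G_{ij}}{q-1}+\sum_i\eta(W_i)g_i . \tag{8}$$
Here $\eta=M-\theta$ on $[0,1]$ and $\eta(\infty)=1-\theta$. The factor $g_i$ is the average of $G_{ij}$ over poor $j\ne i$, or $G(\infty,\dots,\infty)$ if there is no such $j$.

The function $\eta$ is nondecreasing with mean zero, and $g_i$ does not involve $W_i$. Given $A_{ij}$ and that $i$ and $j$ are poor, $W_i\wedge W_j-M$ is nondecreasing with mean zero, and $q$ is fixed. Hence $E\mathcal AG=0$ for bounded $G$.

Now let $R$ be an increasing event. Suppose that $G$ is bounded above and that all $G_{ij}\ge0$ on $R$. On $R$ we may replace $G_{ij}$ and $g_i$ by their positive parts. Applying Harris's inequality conditionally to each term of (8) gives
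$$E(\mathbf 1_R\,\mathcal AG)\ge0. \tag{9}$$

**Step 2. The first multiplier.** Put $\omega=1-\lambda\theta$. For a sample $B$ with $k$ poor and $N_B$ non-poor entries, define
$$\Psi_B(\lambda)=(\omega+\lambda)^{N_B}\sum_l\binom{k+1}{l}\lambda^l\omega^{k+1-l}m_l(B),\qquad G^+(B)=\int_0^{1/\theta}\Psi_B .$$
We claim that
$$\mathcal AG^+\ge-1. \tag{10}$$
For $q\le1$ this holds because $n-1-n\theta>0$.

For $q\ge2$, put $\tilde m_l=m_l(A)\mathbf 1(2l<q)$ and
$$\Xi(\lambda)=(\omega+\lambda)^N\sum_l\binom ql\lambda^l\omega^{q-l}\tilde m_l.$$
If $i$ is non-poor, the average of $m_l(A_{ij})$ over poor $j$ is $\tilde m_l$. So differentiating the factor $(\omega+\lambda)^N$ gives exactly the part of $\mathcal A\Psi(\lambda)$ in which $I$ is non-poor.

The derivative of the sum is
$$q\sum_l\binom{q-1}l\lambda^l\omega^{q-1-l}(\tilde m_{l+1}-\theta\tilde m_l).$$
Over poor pairs, the average of $(W_i\wedge W_j)\,m_l(A_{ij})$ is $m_{l+1}(A)\ge\tilde m_{l+1}$. The average of $m_l(A_{ij})$ is at most $\tilde m_l$. Hence $\Xi'\le\mathcal A\Psi$ on $[0,1/\theta]$. Since $\Xi(0)=1$ and $\Xi(1/\theta)\ge0$, integration gives (10).

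**Step 3. Comparison with the likelihood ratio.** Suppose $r>0$. Let $a$ be optimal, $B=A_{ij}$ and $0<\lambda<1/b$. We show that $\Psi_B(\lambda)\ge\Pi^\circ(\lambda)$. If $k=0$, this follows from (7), because $\omega\ge e$.

For $k\ge1$, put $Q=k+1$. Let $\xi$ be four times the product of independent $\mathrm{Gamma}(Q/2,1)$ and $\mathrm{Beta}(\frac{Q+1}2,\frac{Q+1}2)$ variables. The duplication formula gives
$$E\xi^j=\frac{\Gamma(Q+2j)\,\Gamma(Q+1)}{\Gamma(Q)\,\Gamma(Q+1+j)}\qquad(j>-Q/2).$$

The negative moments show that $\binom Qlm_l=2^l\mu_lE\xi^{-l}$ for $2l\le k$.

The positive moments, divided by $j!$, are the coefficients of the $Q$th power of the Catalan generating function. Thus $E\exp(-u\xi)=\kappa^Q$, where $\kappa$ is the positive root of $\kappa+u\kappa^2=1$. This holds for small $u$ by the series, and for all $u\ge0$ by analyticity.

Apply Lemma 2 with $\tau=2\lambda/(\omega\xi)$ and $\beta$ as in (6), and take expectations. The relevant value is $u=\omega\lambda\|a\|^2/e^2$. Since $e+\lambda\|a\|^2=\omega$, it gives $\kappa=e/\omega$. Therefore
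$$\sum_l\binom Ql\lambda^l\omega^{Q-l}m_l\ \ge\ e^Q\prod_{i=2}^k\{1+\beta(w_i)\}=e^2\prod_{i=2}^k\{1+\lambda y_a(w_i)\}.$$
Each non-poor entry contributes $\omega+\lambda=1+\lambda y_a(\infty)$. Omitting the largest poor entry instead of the largest entry can only increase the product in (7). Hence $\Psi_B\ge\Pi^\circ$.

For a sample $C$ of size $n$, put
$$\Delta(C)=n\{T(P_C)-\theta\},\qquad \Delta_a(C)=\sum_{w\in C}y_a(w)\le\Delta(C).$$
Let $d_j=\Delta(A^{(j)})$. Lemma 1(b) now gives, whenever $r>0$,
$$G^+_{ij}\ge\frac{r\Phi(r)}{\varphi(r)\,d_c}\qquad\text{for all }i\ne j. \tag{11}$$

**Step 4. The second multiplier.** Form $C_{ij}$ from $A_{ij}$ by deleting its $c-2$ largest entries and adding $c$ zeros. Let $\delta_{ij}=\Delta(C_{ij})$. Since $A^{(c)}\le C_{ij}\le A^{(c-2)}$,
$$d_c\le\delta_{ij}\le d_{c-2}.$$
Put $G^-_{ij}=1/\delta_{ij}$ if $\delta_{ij}>0$, and $G^-_{ij}=0$ otherwise. The following lemma is proved after Step 5.

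**Lemma 3.** *Under the condition on $c$ in Theorem 1, $\mathcal AG^-\ge1+r^{-2}$ whenever $r>t$.*

**Step 5. Conclusion.** Let $x\ge t$, $R=\{r>x\}$ and $\kappa_x=\varphi(x)/\{x\Phi(x)\}$. The function $x\Phi(x)/\varphi(x)$ is increasing, so (11) gives $G^-_{ij}\le\kappa_xG^+_{ij}$ on $R$. Using Lemma 3, then (9), then $E\mathcal AG^+=0$ and (10), we obtain
$$E\{(1+r^{-2})\mathbf 1(r>x)\}\le\kappa_xE(\mathbf 1_R\mathcal AG^+)=-\kappa_xE(\mathbf 1_{R^c}\mathcal AG^+)\le\kappa_x\Pr(r\le x).$$

For a standard normal variable in place of $r$, both outer expressions equal $\varphi(x)/x$. Put $\epsilon(x)=\Pr(r>x)-\bar\Phi(x)$. Subtracting the normal identity and integrating by parts gives
$$(1+x^{-2}+\kappa_x)\,\epsilon(x)\le\int_x^\infty2u^{-3}\epsilon(u)\,du\qquad(x\ge t).$$
If $\bar\epsilon=\sup_{x\ge t}\epsilon(x)$ were positive, this would give $\epsilon(x)\le\bar\epsilon/(1+t^2)$ for all $x\ge t$, which is impossible. Hence $\Pr(r>t)\le\bar\Phi(t)$. ∎

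### Proof of Lemma 3

Let $N_s$ count the poor entries exceeding $s$, and put $n_s=N+N_s$. Define
$$D=d_{c-2},\qquad L=d_{c-2}-d_{c-1},\qquad \gamma=c-\tfrac52,\qquad K=\tfrac{5c+9}4.$$
Since $r>0$, we have $D\ge d_c>0$.

From (1), $d_j+n\theta$ equals $N-j+\int N_s^2/(q+j)\,ds$ for $j\le N$, and $\int(n_s-j)_+^2/n\,ds$ for $j\ge N$. Reading $0/0$ as $0$, we get
$$d_{j-1}-d_j=\begin{cases}1+\int \dfrac{N_s^2}{(q+j-1)(q+j)}\,ds,&j\le N,\\[2mm] \int\{2(n_s-j)+1\}_+/n\,ds,&j>N.\end{cases}$$
Each expression is nonincreasing in $j$. The first is at least $\int2N_s/n\,ds$, and the second is at most this. So the sequence $d_j$ is convex.

**Choice of a tangent.** In Case I, $N\ge c-1$, put $q_1=q+c-1$ and $a(s)=N_s/q_1$. Then $\Delta_a(A^{(c-1)})=d_{c-1}$, and the range of $\psi_a$ is $1+\|a\|^2\le L$.

In Case II, $N\le c-2$, put $a(s)=(n_s-c)_+/n$. Then $\Delta_a(A^{(c)})=d_c$, and the range of $\psi_a$ on $[0,1]$ is $2\int a\le L$.

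In both cases, $\psi_a$ has range at most $L$ on $A^{(c)}$, and
$$\Delta_a(A^{(c)})\ge D-2L. \tag{12}$$
Let $V$ be the centred sum of squares of $\psi_a$ over $A^{(c)}$. We shall prove
$$\mathcal AG^-\ge1+\gamma L/D+(V-KL^2)_+/D^2. \tag{13}$$

**Inequality (13) implies the lemma.** Put $\varepsilon=L/D$. We are done if $\gamma\varepsilon\ge r^{-2}$, so suppose $\gamma\varepsilon<r^{-2}$. Then $\varepsilon<1/7$, because $\gamma r^2\ge7$.

Lemma 1(a), (12) and $r_a\le r$ give
$$V/D^2\ge(1-2\varepsilon)^2/r^2-\tfrac23\varepsilon(1-2\varepsilon).$$
For $c\ge5$ we have $K-\frac43\le3\gamma$. Hence (13) yields
$$\mathcal AG^--1-r^{-2}\ge\varepsilon\{\gamma-\tfrac23-4r^{-2}-(K-\tfrac43)\varepsilon\}\ge\varepsilon\{c-\tfrac{19}6-7r^{-2}\}\ge0.$$

**Proof of (13) when $q\le1$.** We are in Case I, with $L\le1+1/\{c(c-1)\}$. So $\gamma L\le c-1$. At most $c+1$ entries of $A^{(c)}$ are poor, so $V\le(c+1)L^2\le KL^2$.

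The number $\delta=n-c-n\theta$ is one of the $\delta_{ij}$. Thus $\mathcal AG^-\ge(n-1-n\theta)/\delta\ge1+(c-1)/D$, which gives (13).

**Proof of (13) when $q\ge2$.** Covariances below refer to the draw of $(I,I')$.

Suppose $f(i,j)$ is symmetric and does not decrease when either index is replaced by one with a larger value. Then
$$\operatorname{Cov}(h,f)\ge0. \tag{14}$$
Indeed, let $f_0$ be the mean of $f$ given that $I$ is poor. Replacing indices by larger ones shows that the mean of $f$ is at least $f_0$ given that $I$ is non-poor. It is also at least $f_0$ given that $I$ is poor and $h>s$. It is therefore at most $f_0$ given $h\le s$. Thus $\operatorname{Cov}\{\mathbf 1(h>s),f\}\ge0$, and integrating over $s$ proves (14).

Both $-\delta_{ij}$ and $1/\delta_{ij}+\delta_{ij}/D^2$ are monotone in this sense. Consequently
$$n\operatorname{Cov}(h,1/\delta)\ge n\operatorname{Cov}(h,-\delta)/D^2\ge0.$$
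Also $\mathcal AG^-=n(E^*h-\theta)E^*(1/\delta)+n\operatorname{Cov}(h,1/\delta)$, and $E^*(1/\delta)\ge1/D$. It therefore suffices to show
$$n(E^*h-\theta)\ge D+\gamma L,\qquad n\operatorname{Cov}(h,-\delta)\ge V-KL^2. \tag{15}$$

For the first inequality, note that $nE^*h=N+\int N_s(N_s-1)/(q-1)\,ds$. If $N\ge1$, then $d_0-d_1\ge1$, and convexity gives
$$n(E^*h-\theta)\ge d_0-\tfrac12\ge\tfrac12(d_0+d_1)\ge D+\gamma L.$$
If $N=0$, integrate the inequality $n_s(n_s-1)\ge j^2+\gamma(2j-1)$, which holds when $j=n_s-c+2\ge1$.

For the second inequality, put $u_s=(N_s-1)_+/(q-1)$ and $\hat a(s)=N_s/q\ge u_s$. Define
$$v(w)=\int\{2u_s\mathbf 1(w>s)-u_s\hat a(s)\}\,ds\quad(w\le1),\qquad v(\infty)=1.$$
Then $v(1)\le\int(2u_s-u_s^2)\,ds\le1$. For any function $f$, summing over the pairs gives
$$n\operatorname{Cov}\{h,f(W_I)+f(W_{I'})\}=\sum_i\{v(W_i)-\bar v\}f(W_i), \tag{16}$$
where bars denote averages over $A$.

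Take $f=\psi_a$ in Case I, and $f(w)=\psi_a(w\wedge1)$ in Case II. Put $V_0=\sum_i\{f(W_i)-\bar f\}^2$. The range of $f$ is at most $L$, so $V\le V_0+cL^2$.

*Case II.* Here
$$\delta_{ij}+n\theta=\frac1n\int\{n_s-\mathbf 1(W_i>s)-\mathbf 1(W_j>s)-c+2\}_+^2\,ds .$$
Changing either indicator from $0$ to $1$ reduces the squared term by at least $2(n_s-c)_+$. So (14) applies to $-\delta_{ij}-f(W_i)-f(W_j)$.

Moreover $u_s\ge a(s)$, so $v-f$ is nondecreasing. By (16), $n\operatorname{Cov}(h,-\delta)\ge V_0\ge V-cL^2$.

*Case I.* Here $L\ge1$. For poor $j$, the deleted entries of $A_{ij}$ are all non-poor. By (2),
$$\delta_{ij}=\text{const}-f(W_i)-f(W_j)+\rho_{ij},$$
where
$$\rho_{ij}=\begin{cases}W_j/q_1\le1/q,&i\text{ non-poor},\\[1mm] \int\{a(s)-\mathbf 1(W_i>s)-\mathbf 1(W_j>s)\}^2ds/(q_1-1)\le4/q,&i\text{ poor}.\end{cases}$$
Split $n\operatorname{Cov}(h,\rho)$ according to whether $I$ is poor. The part within the poor is at most $1$, by Grüss's inequality. The part between the two groups is at most $(Nq/n)/q\le1$.

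Next, put $\epsilon=v-f$, which vanishes at $\infty$. Let $\bar\epsilon_p$ and $\bar f_p$ be averages over the poor entries. The right side of (16) equals
$$V_0+\sum_{i\text{ poor}}\{\epsilon(W_i)-\bar\epsilon_p\}f(W_i)-\frac{Nq}n\bar\epsilon_p(1-\bar f_p).$$
Since $u_s\ge a(s)-1/q_1$, the function $\epsilon(w)+2w/q_1$ is nondecreasing on $[0,1]$. By Grüss's inequality, the middle term is at least $-L/2$.

Finally, $0\le\bar f_p\le1$ and $\bar\epsilon_p\le\|\hat a-a\|^2\le(c-1)^2/q_1^2$. So the last term is at least $-(c-1)/4$. Altogether,
$$n\operatorname{Cov}(h,-\delta)\ge V-cL^2-2-\tfrac L2-\tfrac{c-1}4\ge V-KL^2 .$$
This proves (15) and the lemma. ∎

### Proof of Theorem 2

Take $\psi=\psi_a$ with $a=a_{P_C}$, and let $\ell(p)\le t^2$. Apply Lemma 1(a), with $L=2$, to the values $\pm\{\psi(w_i)-\sum_jp_j\psi(w_j)\}$. This gives
$$\Big|\sum_i(p_i-1/n)\psi(w_i)\Big|\le t\hat\sigma_C/\sqrt n+4t^2/(3n).$$

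It remains to bound the remainder $H_p\|a_{P_{p,C}}-a\|^2$ in (2), where $H_p$ is the weight of the $q$ poor entries. It vanishes if $q=0$. Otherwise, the chain rule for relative entropy and Pinsker's inequality give
$$\|a_{P_{p,C}}-a\|^2\le\min\{1,t^2/(4q)\}.$$
Also $\ell(p)/2=\sum_i(np_i-1-\log np_i)$, and $x-1-\log x\ge\max(0,x/2-1)$. Hence $nH_p\le t^2+2q$. The remainder is therefore at most $3t^2/(2n)$, which proves (3).

For the reverse bound, take $p_i=[1\pm\lambda\{\psi(w_i)-\bar\psi\}]/n$, where $\lambda>0$ solves $n\hat\sigma_C^2\lambda^2=t^2(1-2\lambda)$. These weights have $\ell(p)\le t^2$ and change the mean of $\psi$ by $\pm\lambda\hat\sigma_C^2$.

If $\sigma>0$, then $H>0$, $\|a_{P_A}-a_P\|=O_p(n^{-1/2})$, and $\hat\sigma_A\to\sigma$ in probability. Changing a fixed number of entries changes $\hat S_A$ and $\hat\sigma_A$ by $O_p(1/n)$. The expansions of $S_L$ and $S_U$ follow.

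By (2), $\hat S_A-S=-n^{-1}\sum_i y_{a_P}(W_i)+O_p(1/n)$. The central limit theorem then gives $\Pr\{J(S)\le t^2\}\to\Pr(\chi_1^2\le t^2)$ for every $t>0$. ∎

### Proof of Theorem 3 (upper limit)

Now all entries lie in $[0,1]$. We have $\theta=E(W_1\wedge W_2)=\int\bar F_P(s)^2\,ds$, where $\bar F_P=1-F_P$. Let $R=\{r>t\}$.

For a sample $C$, define
$$\chi_C(u)=\operatorname{ave}\prod_{\{i,j\}}(u-w_i\wedge w_j),\qquad Q_C(\lambda)=\operatorname{ave}\prod_{\{i,j\}}\{1+\lambda(w_i\wedge w_j-\theta)\}.$$
The averages are over all matchings with $\lfloor|C|/2\rfloor$ pairs. Write $C+0$ for $C$ with a zero added. Conditioning on the partner of that zero gives
$$\chi_{C+0}=u\chi_C\quad(|C|\text{ odd}),\qquad \chi_{C+0}=\frac{\chi_C+2u\chi_C'}{|C|+1}\quad(|C|\text{ even}). \tag{17}$$

**Step 1. Real zeros.** We show that $\chi_C$ has only real zeros $\xi_1(C)\ge\xi_2(C)\ge\dots\ge0$, and that $\xi_1$ is nondecreasing in $C$. Results of this type are due to Heilmann and Lieb (1972), Haglund (2000) and Brändén et al. (2011). We give the short stability argument for our case.

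By (17), we may take $|C|=k$ even. Order the entries so that $w_1\ge\dots\ge w_k$. Let
$$\mathcal H(\zeta)=\sum\prod_{\{i<j\}}\zeta_j,$$
summed over perfect matchings. Then $\chi_C(u)$ is a positive multiple of $\mathcal H(u-w_1,\dots,u-w_k)$.

We have $\mathcal H=f_k(0)$, where $f_0=1$ and $f_j(x)=xf_{j-1}(x)+\zeta_jf_{j-1}'(x)$. Write $f_j$ as $g(y)$ or $xg(y)$, according to parity, with $y=x^2$. The recursion alternates between the maps
$$g\mapsto\zeta_jg\,\big(1/\zeta_j+2g'/g\big),\qquad g\mapsto y\zeta_jg\,\big(1/\zeta_j+1/y+2g'/g\big).$$
If $g$ has no zero in the open upper half-plane, then $\operatorname{Im}(g'/g)\le0$ there. By induction, $g\ne0$ when $y$ and all $\zeta_j$ lie in that half-plane. Letting $y\to0$, Hurwitz's theorem gives the same property for $\mathcal H$. So $\chi_C$ has only real zeros, and none can be negative.

Along $\zeta_i=u-w_i$, the rational function $\partial_j\mathcal H/\mathcal H$ vanishes at infinity and has nonpositive imaginary part for $\operatorname{Im}u>0$. Its poles are therefore simple with nonnegative residues, so it is nonnegative for $u>\xi_1$. Since $\mathcal H$ is affine in $\zeta_j$, lowering $w_j$ cannot raise $\xi_1$.

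**Step 2. Signs.** Let $|C|$ be even, and let $u_0\ge\xi_2(C)$ be the largest zero of $\chi_C'$. Then $\chi_C(u_0)\le0$, so (17) gives $u_0\le\xi_1(C+0)$. Using (17) in either parity, and interpreting a missing second zero as $0$, we obtain
$$\xi_2(A_{ij})\le\xi_1(A_{ij}+0+0)\le\xi_1(A). \tag{18}$$

Fix $j$ and $u\ge\xi_1(A)$, and let $A_j$ be $A$ without entry $j$. The sum $\sum_{i\ne j}\chi_{A_{ij}}$ is a positive multiple of $\chi_{A_j}$ for even $n$, and of $\chi_{A_j}'$ for odd $n$. In both cases its largest zero is at most $\xi_1(A_j+0)\le\xi_1(A)$. So the sum is nonnegative at $u$.

By (18), $\chi_{A_{ij}}(u)$ is either zero or has the sign of $u-\xi_1(A_{ij})$. If we list the indices $i$ by decreasing $W_i$, then $\xi_1(A_{ij})$ is nondecreasing, so the positive terms come before the negative ones. All partial sums are therefore nonnegative. In particular,
$$\sum_{i\ne j}\{\mathbf 1(W_i>s)+\bar F_P(s)\}\,\chi_{A_{ij}}(u)\ge0\qquad\text{for all }s. \tag{19}$$

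**Step 3. Comparison with the likelihood ratio.** Work on $R$, with $B=A_{ij}$. Let $m=\lfloor n/2\rfloor$, $0<\lambda<1/\theta$ and $\omega=1-\lambda\theta$. Then
$$Q_B(\lambda)=\sum_l\binom{m-1}l\lambda^l\omega^{m-1-l}m_l(B),\qquad \binom{m-1}lm_l=\mu_lE\xi^{-l}.$$
Here $\xi$ is chi-square, with $n-1$ degrees of freedom for even $n$ and $n$ for odd $n$.

Apply Lemma 2 with $\tau=\lambda/(\omega\xi)$ and take expectations. Since $\omega\le1$ and $m\le n/2$, we obtain
$$\omega Q_B(\lambda)\ge\big(1/\omega+\|\beta'\|^2/\lambda\big)^{-n/2}\prod_{w\in B'}\{1+\beta(w)\}.$$

Choose $\beta$ and $e$ as in (6), for the optimal $a$ and the maximizer $\hat\lambda$ of $\Pi$. The minimum over $\lambda$ of $1/\omega+\|\beta'\|^2/\lambda$ is $(1+\sqrt\theta\|\beta'\|)^2$. Moreover
$$e(1+\sqrt\theta\|\beta'\|)=1-\hat\lambda(\sqrt\theta-\|a\|)^2\le1.$$
As $|B'|=n-3$, (6) and (7) give
$$\max_{0<\lambda<1/\theta}\omega Q_B(\lambda)\ge e^3\prod_{w\in B'}\{1+\hat\lambda y_a(w)\}\ge\Pi(\hat\lambda)=\exp(r^2/2).$$

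By Step 1, $Q_B(\lambda)=\prod_l[1+\lambda\{\xi_l(B)-\theta\}]$. So the numbers $\xi_l(B)-\theta$, together with $-\theta$, have a positive sum and a root exceeding $t$. Put $\lambda_C=-1/\{\xi_1(C)-\theta\}$. Lemma 1(b) gives
$$\Phi(t)\int_{\lambda_B}^0Q_B\le\bar\Phi(t)\int_0^{1/\theta}Q_B. \tag{20}$$

The mean of the zeros of $\chi_C$ is the average pairwise minimum in $C$. This exceeds $\theta$ for every $A_{ij}$, and hence for $A$. Thus $\lambda_A<0$.

For $\lambda<0$, $Q_B(\lambda)$ has the sign of $\chi_B(\theta-1/\lambda)$. By (18), $Q_B\le0$ on $[\lambda_A,\lambda_B]$ if $\lambda_A<\lambda_B$. Since $Q_B\ge0$ on $[\lambda_B,0]$, (20) remains true with $\lambda_A$ in place of $\lambda_B$.

**Step 4. Conclusion.** On $R$, define
$$D_{ij}=\bar\Phi(t)\int_0^{1/\theta}Q_{A_{ij}}-\Phi(t)\int_{\lambda_A}^0Q_{A_{ij}}\ge0,$$
$$\Gamma_j(s)=\sum_{i\ne j}\{\mathbf 1(W_i>s)+\bar F_P(s)\}D_{ij}.$$
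The quantity $\Gamma_j(s)$ depends on $W_j$ only through $\lambda_A$, which is nondecreasing in $W_j$. By (19), $\mathbf 1_R\Gamma_j(s)$ is bounded and nondecreasing in $W_j$.

The symmetry of $D_{ij}$ gives
$$\sum_{i\ne j}(W_i\wedge W_j-\theta)D_{ij}=\sum_j\int\{\mathbf 1(W_j>s)-\bar F_P(s)\}\,\Gamma_j(s)\,ds.$$
By Harris's inequality, the product of this sum with $\mathbf 1_R$ has nonnegative mean.

On the other hand, the product rule gives
$$Q_A'=\frac m{n(n-1)}\sum_{i\ne j}(W_i\wedge W_j-\theta)\,Q_{A_{ij}}.$$
We have $Q_A(0)=1$ and $Q_A(\lambda_A)=0$. So the sum above is a fixed positive multiple of $\bar\Phi(t)(Z-1)-\Phi(t)$, where $Z=Q_A(1/\theta)\ge0$. Disjoint pairs are independent, so $EZ=1$. Thus (5) holds for this $R$ and $Z$, and $\Pr(R)\le\bar\Phi(t)$. ∎
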